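# Restrictiveness in the error-driven ranking model of the acquisition of phonotactics: A trichotomy for deletion, epenthesis, and feature change

Claude

*Autonomous unpublished manuscript*

Infants know a good deal about which sound sequences their language allows before they know many words (Jusczyk et al. 1993). A model of this stage has to learn from licit forms alone. In Optimality Theory (OT; Prince and Smolensky 2004), the *error-driven* model revises its ranking only when that ranking rejects a form it has just heard. Its weak point is *restrictiveness*, since a ranking that accepts too much is never corrected.

Finding a most restrictive ranking is intractable for arbitrary constraints (Magri 2013b). Prince and Tesar (2004) and Hayes (2004) locate the difficulty in the relative ranking of the faithfulness constraints. Magri (2013a) shows that the error-driven model succeeds when that ranking is irrelevant to the target. He reports that, under mild assumptions, the problem is easy whenever that ranking is known, and he proposes to handle the remaining cases through specific families of constraints. Two questions arise. Does knowing the faithfulness ranking suffice for the standard faithfulness constraints? And does the difficulty disappear for a natural family of markedness constraints?

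I address both questions for strings of segments, with markedness constraints that ban substrings and faithfulness constraints that penalize deletions, insertions, and substitutions and satisfy a standard idempotency condition. Theorem 1 sorts every known ranking of such faithfulness constraints into three classes. For MAX, DEP, and IDENT, it says the following.

- If DEP outranks MAX, constraint demotion learns every language with polynomially many errors.
- If MAX is highest and DEP is second, error-driven learning is possible but can require exponentially many errors.
- In every other case, no algorithm finds a most restrictive ranking, and no error-driven ranking algorithm learns every language, whatever its time and memory.

Theorem 2 shows that the last conclusion needs no specially chosen markedness constraints. It holds with two segments and the set of *all* bans on substrings of length at most $k$. Like Magri's intractability result, both impossibility results concern algorithms that receive the constraint set (or $k$) as input.

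Sections 1–3 set up the model, section 4 states the results, and sections 5–7 prove them.

## 1. The EDRA model over strings of segments

Fix a finite set $\Sigma$ of segments, and let $\Sigma_\varepsilon=\Sigma\cup\{\varepsilon\}$, where $\varepsilon$ is the empty string. A *form* is a string in $\Sigma^*$. A candidate for $x$ is an *alignment* of $x$ with any form $y$. This is a sequence of columns $(a,b)\neq(\varepsilon,\varepsilon)$ over $\Sigma_\varepsilon$ whose first entries spell $x$ and whose second entries spell $y$.

A *markedness constraint* $M$ is a finite set of banned strings over $\Sigma\cup\{\#\}$, each containing a segment. The number $M(y)$ counts their occurrences in $\#y\#$. In particular, $M(\varepsilon)=0$. I write $*s$ for the constraint that bans the single string $s$, and $m$ for the number of markedness constraints.

A *faithfulness constraint* gives each column a cost $F(a,b)\in\mathbb N$, with $F(a,a)=0$, and adds up these costs over an alignment. I make two assumptions throughout. The first is Magri's (2013a) discernibility. The second is a segmental version of Magri's (2018) idempotency condition.

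**Assumption 1 (Discernibility)** *Every column $(a,b)$ with $a\ne b$ violates some faithfulness constraint.* ■

**Assumption 2 (Idempotency)** *For every faithfulness constraint $F$, all $b\in\Sigma$, and all $a,c\in\Sigma_\varepsilon$: if $F(b,c)=0$, then $F(a,c)\le F(a,b)$.* ■

Assumption 2 holds for MAX, DEP, and IDENT$[\varphi]$ (McCarthy and Prince 1995), and also for one-way constraints such as IDENT$[+\varphi]$.

The learner is told the order (1) of the faithfulness constraints. Unless I say otherwise, a *ranking* is a total order of all the constraints that respects (1).

(1) $F_1\gg F_2\gg\dots\gg F_f$

A form is *licit* under a ranking $R$ if its identity alignment is optimal. The set $L(R)$ of licit forms is the *language* of $R$. The *level* of a markedness constraint is the number of faithfulness constraints above it.

Write $x\to_j y$ if some alignment of $x$ with $y$ violates none of $F_1,\dots,F_j$. These relations shrink as $j$ grows, from the total relation $\to_0$ to the identity $\to_f$. Say that $y$ *beats $x$ through $M$* if:

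- $M$ is the highest markedness constraint that distinguishes them;
- $M(y)<M(x)$; and
- $x\to_j y$, where $j$ is the level of $M$.

**Lemma 1** *Each $\to_j$ is transitive. A form is illicit iff some form beats it. Every illicit form is beaten by a licit one.* ■

*Proof.* Compose an alignment $A$ of $x$ with $y$ and an alignment $A'$ of $y$ with $z$ as follows. Merge the columns $(a,b)$ and $(b,c)$ at each segment $b$ of $y$ into $(a,c)$, and keep the deletions of $A$ and the insertions of $A'$. By assumption 2, if $F(A')=0$ then the composite costs at most $F(A)$. This gives transitivity.

The second claim holds because no faithfulness constraint disfavors the identity alignment.

If $x$ is illicit, the output $y$ of an optimal alignment $A$ beats $x$. Suppose some $z$ beat $y$ through $M$. Then the composite would be no worse than $A$ above $M$ and better on $M$, contradicting optimality. So $y$ is licit. □

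The error-driven ranking algorithm (EDRA) used here is (2). Its update is that of Tesar and Smolensky (1998). A *refinement* of the current values is a ranking that orders the constraints by value and breaks ties in any way.

(2) a. Give $F_i$ the value $(f-i)(m+1)$ and every markedness constraint the value $f(m+1)$.

  b. If the current form $x$ is illicit under some refinement, choose as loser any candidate that is better than the identity alignment under that refinement.

  c. Lower by 1 each loser-preferring constraint whose value is at least that of every winner-preferring constraint.

## 2. The problem of restrictiveness

The *restrictiveness problem* takes as input the markedness constraints and a finite set $D$ of forms. It asks for a ranking whose language contains $D$ and is minimal under inclusion among such languages.

A *text* for $L$ is a sequence of members of $L$ in which each member recurs infinitely often. An *error-driven learner* reads a text and holds a set of forms as its hypothesis. It changes the hypothesis only on an *error*, namely a form outside that set. It *succeeds* on $L$ if, on every text for $L$, its hypothesis is eventually $L$. Such a learner is deterministic but need not be computable.

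An *error-driven ranking learner* is an algorithm that is given the markedness constraints and holds a nonempty set of rankings, such as a single ranking or the refinements of a vector. It changes this set only when one of its members rejects the current form. It succeeds if eventually all members generate $L$. Its update rule, memory, and running time are unrestricted, so every EDRA is included.

**Lemma 2** *Given a ranking $R$ and a regular set $B$ of forms, it is decidable whether $B\subseteq L(R)$.* ■

*Proof.* Fix a markedness constraint $M$, at level $j$. A finite automaton can read the alignments that start from a member of $B$ and violate none of $F_1,\dots,F_j$, while emitting the violations of both rows. By Parikh's (1966) theorem, the vectors of differences in markedness violations form an effectively semilinear set. We can therefore test whether one of them vanishes above $M$ and is negative at $M$. □

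Two kinds of learner succeed on every typology considered here.

- The first is not error-driven. After $t$ forms, it picks the first ranking that accepts them all and, among such rankings, has the fewest licit forms of length at most $t$.
- The second is error-driven but is not a ranking learner. It keeps every ranking not yet refuted and accepts the intersection of their languages.

The question is whether a learner can be error-driven *and* arrive at a correct ranking.

## 3. Tame, lengthening, and wild levels

Suppose that the target repairs /za/ as [sa]. The faithfulness constraint violated by this repair is also the one violated by mapping /sa/ to [za]. If it is ranked low, it cannot explain why [sa] surfaces. So the licit form [sa] reveals the markedness ranking that excludes [za]. Magri's (2013a) proof rests on this reversal.

Epenthesis behaves differently. Take the segments p, t, a and the two rankings in (3).

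(3) a. IDENT ≫ MAX ≫ \*pt ≫ \*a ≫ DEP

  b. IDENT ≫ MAX ≫ \*a ≫ \*pt ≫ DEP

The form [pta] is beaten by [pata] under (3a) and is licit under (3b). Yet hearing [pata] does not distinguish the two rankings, because the reverse comparison is settled by MAX.

To generalize, restrict $\to_j$ to $\Sigma_\varepsilon$. This preorder determines $\to_j$ on all forms, column by column. Its *classes* are the sets of mutually related elements. Call $a$ *deletable* if $a\to_j\varepsilon$. Each level $j$ has exactly one of the types in (4).

(4) a. *Tame*: the level is *erasing* (every segment is deletable) or *reversible* ($\to_j$ is symmetric).

  b. *Lengthening*: the level is not tame and has two classes.

  c. *Wild*: the level is not tame and has at least three classes.

At a lengthening level, $x\to_j y$ holds iff $|x|_Z\le|y|_Z$, where $|x|_Z$ counts the segments of $x$ in the set $Z$ of undeletable segments.

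## 4. A trichotomy for restrictiveness

**Theorem 1** *Fix $\Sigma$ and an order (1) of faithfulness constraints that satisfy assumptions 1 and 2.*

***(a)** Suppose that all levels are tame. Then, for any markedness constraints, the EDRA (2) succeeds on every language of the typology with at most $m(m+1)(f+1)$ errors. Cycled through $D$, it solves the restrictiveness problem.*

***(b)** Suppose that some level is lengthening and none is wild. Then the restrictiveness problem is solvable, and some error-driven ranking learner succeeds on every language of every typology. But for each $r$ there is a typology with $2r+2$ markedness constraints on which every successful error-driven learner can be forced to make $2^r-1$ errors.*

***(c)** Suppose that some level is wild. Then the restrictiveness problem is algorithmically unsolvable, and no error-driven ranking learner succeeds on every language of every typology. Moreover, $2^r-1$ errors can be forced on any successful error-driven learner with polynomially many constraints and forms of polynomial length in $r$. All this holds even if each markedness constraint bans a single string.* ■

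**Corollary** *Let $|\Sigma|\ge2$, and let the faithfulness constraints be MAX, DEP, and IDENT$[\varphi]$ for nonconstant features $\varphi$ that jointly distinguish all segments. Case (a) holds if DEP outranks MAX. Case (b) holds if MAX is first and DEP is second. Case (c) holds otherwise. The two impossibility claims of (c) also hold if no faithfulness order is prescribed.* ■

Indeed, a level above MAX is erasing, and a level below both MAX and DEP is reversible. A level below MAX and above DEP is lengthening if no IDENT is above it, and wild otherwise. The last sentence of the corollary is proved in section 6.

In case (c), the markedness constraints are chosen to cause trouble. The next theorem removes that choice. Let $\mathrm{CON}_k$ contain $*s$ for every string $s$ of length at most $k$ over $\Sigma\cup\{\#\}$ that contains a segment.

**Theorem 2** *Let $\Sigma=\{b,c\}$, let the faithfulness order be IDENT ≫ MAX ≫ DEP, and let the markedness constraints be $\mathrm{CON}_k$. No algorithm solves the restrictiveness problem for all $k$ and $D$. No error-driven ranking learner, given $k$, succeeds on every language of the typology for all $k$.* ■

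Several ingredients come from earlier work. The reversible half of (a) develops the argument of Magri (2013a). It presumably overlaps with the unpublished result on known faithfulness rankings announced there.

The simulation of counters in section 6 adapts the proofs by Colcombet and by Almagor, Boker, and Kupferman that comparing min-plus automata is undecidable, a theorem due to Krob (1994). See Daviaud, Guillon, and Merlet (2017) for an account. Angluin (1980) showed, with specially built families of languages, that revising only on errors can weaken a learner.

Earlier hardness results for OT ranking (Eisner 2000, Magri 2013b) concern complexity rather than computability. Lamont (2025) obtains uncomputable generation from lexical insertion. Here, by contrast, licitness is decidable under each individual ranking.

## 5. Proof of the positive claims of theorem 1

Call $R'$ *saturated* for a set $D$ if $D\subseteq L(R')$ and every markedness constraint has a level in $R'$ no greater than its level in any ranking that accepts $D$.

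**Lemma 3** *On a text for $D$, the EDRA (2) makes at most $m(m+1)(f+1)$ errors. Every refinement of its final values is saturated for $D$.* ■

*Proof.* The argument is Tesar and Smolensky's (1998). Let $R$ accept $D$. Put $\tau(F_i)=(f-i)(m+1)$, and put $\tau(M)=(f-j)(m+1)-p$ if $M$ is the $p$th markedness constraint of level $j$ in $R$. Then $\tau$ decreases strictly along $R$.

The current values $\theta$ always satisfy $\theta\ge\tau$. This holds initially, and faithfulness constraints are never demoted. If $M$ is about to be demoted, $R$ ranks some winner-preferrer $C$ above it, so
$$\theta(M)\ge\theta(C)\ge\tau(C)\ge\tau(M)+1.$$

Each error demotes some constraint, and $\tau\ge-m$. The error bound follows. After the last error, every refinement accepts $D$. Finally, a constraint at level $j<f$ in $R$ has $\theta(M)\ge\tau(M)>\theta(F_{j+1})$. □

**Lemma 4** *Let $L(R)\subseteq L(R')$, and let no constraint have a greater level in $R'$ than in $R$. If, under $R$, a licit $y$ beats $x$ through a constraint $M$ at a tame level, then $x\notin L(R')$.* ■

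*Proof.* Let $j$ be the level of $M$ in $R$. Suppose that $j$ is erasing. Since $x$ violates $M$, the highest constraint that $x$ violates in $R'$ has level at most $j$. So $\varepsilon$ beats $x$ under $R'$.

Suppose that $j$ is reversible. Then $x\to_jy$ and $y\to_jx$. The highest markedness constraint of $R'$ that distinguishes them has level at most $j$, so one of them beats the other under $R'$. Since $y\in L(R')$, the beaten form is $x$. □

**Case (a).** Let $R'$ be a final refinement, and let $D\subseteq L(R)\subseteq L(R')$. Lemmas 1, 3, and 4 give $L(R)=L(R')$. Taking $D$ to be finite, or to be the target language, proves both claims.

The argument only needs the markedness constraints of $R$ to lie at tame levels. Since levels $0$ and $f$ are always tame, it covers Magri's $\mathscr F$-simple languages for every order (1).

**Case (b).** By lemma 1, a level affects the language only through its relation. In this proof I therefore treat consecutive levels with the same relation as one level.

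A relation that contains a lengthening relation is equal to it or total. A non-wild relation properly contained in it is reversible. So level 0 is total, level 1 is lengthening, and all later levels are reversible and preserve $|x|_Z$.

Let $S(R)=\{|x|_Z: x\in L(R)\}$. By lemma 1, $n\in S(R)$ iff some $x$ with $|x|_Z=n$ is not beaten through a constraint of level 0 or 1. The vectors listing $|x|_Z$ and the markedness violations of $x$ form an effectively semilinear set. Hence $S(R)$ is definable in Presburger arithmetic, and inclusions between such sets are decidable (Ginsburg and Spanier 1966).

Given $D$, we can thus compute a saturated ranking $R'$ whose $S(R')$ is minimal among saturated rankings. I claim that $R'$ solves the restrictiveness problem.

Let $D\subseteq L(R)\subseteq L(R')$. Define $R^*$ by giving each constraint its level in $R'$. Within a level, first list the constraints that also have that level in $R$, in their $R$-order. Then list the others, in their $R'$-order.

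*Step 1: $L(R)\subseteq L(R^*)$.* Suppose that $y$ beats $x$ through $M$ under $R^*$. If $M$ is in the first group of its level, every constraint above $M$ in $R$ is above it in $R^*$, so $y$ beats $x$ under $R$. If $M$ is in the second group, the same holds with $R'$ in place of $R$. Either way, $x\notin L(R)$. In particular, $R^*$ is saturated for $D$.

*Step 2: $L(R^*)\subseteq L(R)$.* Let a licit $y$ beat $x$ through $M$ under $R$. By lemma 4, we may assume that $M$ has level 1 in $R$. If $x$ violates a level-0 constraint of $R^*$, it is illicit under $R^*$. Otherwise, neither $x$ nor $y$ violates one, and $M$ has level 1 in $R^*$. The level-1 constraints above $M$ in $R^*$ are above it in $R$. So $y$ beats $x$ under $R^*$ too.

*Step 3: $L(R')\subseteq L(R^*)$.* By steps 1 and 2, $S(R^*)\subseteq S(R')$, so minimality gives equality. Suppose that $x\in L(R')$ is beaten under $R^*$ by a licit $y$. By lemma 4, this happens at level 1. Choose $z\in L(R^*)$ with $|z|_Z=|x|_Z$. The forms $x$ and $z$ are mutually related at level 1 and both belong to $L(R')$, so they agree on all constraints of levels 0 and 1. Hence $y$ beats $z$ under $R^*$, a contradiction.

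Thus $L(R)=L(R')$, as claimed.

For the learner, store the errors and solve the restrictiveness problem again after each one. Each error eliminates a ranking for good. The final language contains the target and is minimal for a subset of the target, so the two are equal.

## 6. Proof of the negative claims of theorem 1

### 6.1 Coding at a wild level

A *blueprint* consists of:

- a finite partially ordered alphabet $\Gamma$;
- weights $w_0,\dots,w_r:\Gamma\to\mathbb N$ with $w_0\ge1$, extended additively to words;
- a set $K\subseteq\Gamma^*$ that contains $\varepsilon$ and is defined by its permitted pairs of adjacent symbols, boundaries included.

**Lemma 5** *Let level $j$ be wild. From a blueprint, we can compute a morphism $h:\Gamma^*\to\Sigma^*$, constraints $M_0,\dots,M_r$, and a set $\mathscr W$ of further constraints. Each constraint bans a single string, the total size is polynomial in $|\Gamma|$, $r$, and the weights, and:*

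1. *a form satisfies all of $\mathscr W$ iff it is in $h(K)$;*
2. *$M_i(h(\xi))=w_i(\xi)$;*
3. *$h(\xi)\to_jh(\eta)$ implies $|\xi|\le|\eta|$, and for $|\xi|=|\eta|$ it holds iff $\xi\le\eta$ letter by letter;*
4. *if $i\ge j$ and $h(\gamma)\to_ih(\delta)$ for some distinct letters, then this holds for all letters $\gamma\le\delta$;*
5. *if $\gamma,\delta$ are maximal letters, then $h(\gamma)\to_ih(\delta)$ at every reversible or lengthening level $i<j$.* ■

*Proof.* **From bits to segments.** Write $a<b$ if $a\to_jb$ but not conversely. One of the following holds.

(5) a. There are undeletable segments $a<b$.

  b. There are $a<b$ in $\Sigma_\varepsilon$ and a segment $c$ with $c\not\to_ja$, $c\not\to_jb$, and $c\not\to_j\varepsilon$.

To see this, assume that (5a) fails. If some pair $a<b$ has $b$ deletable, any undeletable $c$ gives (5b). Otherwise, the deletable elements form one class and the other classes are pairwise incomparable. Then any pair $a<b$ and any $c$ in a third class give (5b).

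Define $\beta(0)=a$ and $\beta(1)=b$ in case (5a). Define $\beta(0)=ac$ and $\beta(1)=bc$ in case (5b).

Consider an alignment witnessing $\beta(p)\to_j\beta(q)$ for bit strings $p,q$. In (5a), no segment is deleted. In (5b), every $c$ is aligned with a $c$. Hence $|p|\le|q|$, and if the lengths are equal the alignment goes bit by bit. For equal lengths, the relation therefore holds iff $p\le q$ bitwise. If it holds at a level $i\ge j$ with $p\neq q$, then $\beta(0)\to_i\beta(1)$.

The image of $\beta$ is defined by banning finitely many strings of length at most two. A ban on a bit string $s$ translates into a ban on $\beta(s)$ in case (5a). In case (5b), its non-initial occurrences translate into $c\beta(s)$ and its initial ones into $\#\beta(s)$. Boundary symbols are carried over.

**From letters to bits.** For each letter $\gamma$ and each $i$, create $w_i(\gamma)$ *slots*. In a letter $\delta$, such a slot has value $i+2$ if $\delta=\gamma$, value $r+3$ if $\delta>\gamma$, and value $0$ otherwise. Add further slots, each with value 1 in one maximal letter and 0 elsewhere, until all maximal letters have the same sum of values.

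Let the *block* $g(\delta)$ be $1^{r+4}0$ followed by $1^v0^{r+4-v}$ for each slot, where $v$ is the value of the slot in $\delta$. Put $h=\beta\circ g$.

All blocks have the same length. Since $w_0\ge1$, we have $g(\gamma)\le g(\delta)$ bitwise iff $\gamma\le\delta$. This gives 3 and 4.

The string $01^{i+2}0$ occurs $w_i(\xi)$ times in $g(\xi)$, never initially. Its translation is $M_i$, which gives 2.

At a reversible level $i<j$, the strings $\beta(0)$ and $\beta(1)$ are interchangeable. At a lengthening level, only the numbers of 0s and 1s matter. This gives 5.

For 1, put $g(\#)=\#$. For each $\gamma\in\Gamma\cup\{\#\}$, ban $g(\gamma)p$ for every minimal nonempty string $p$ that is neither a prefix nor an extension of the code of a permitted successor of $\gamma$. Reading from left to right shows that a bit string obeying these bans lies in $g(K)$. Conversely, members of $g(K)$ obey them, because $1^{r+4}$ occurs only at the start of a block. Let $\mathscr W$ consist of their translations and the bans that define the image of $\beta$. □

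From now on I identify $\xi$ with $h(\xi)$.

### 6.2 Exponentially many errors

If a typology contains a chain $L_1\subsetneq\dots\subsetneq L_N$, any successful error-driven learner can be forced to make $N-1$ errors. Present a text for $L_1$ until the hypothesis is $L_1$, continue with a text for $L_2$, and so on.

Let $s,t$ range over the $r$-bit numbers, with the most significant bit first. I construct forms $x_t,y_t$ and constraints $P_i,Q_i$ for $1\le i\le r$. Among these forms, $P_i$ penalizes only the $x_t$ with $t_i=1$, and $Q_i$ only the $y_t$ with $t_i=0$.

*At a lengthening level*, take $c\in Z$, $x_t=c^{2t+1}$, and $y_t=c^{2t+2}$. Let $P_i$ and $Q_i$ ban the relevant whole words. Let $M_0$ ban all the strings $\#x_t$, so that $M_0(x_t)=M_0(y_t)=t+1$. Let $\mathscr W$ be one constraint that bans the other segments and $c^{2^{r+1}+1}$.

*At a wild level*, apply lemma 5 to letters $(i,v)<(i,v)'$, with $v\in\{0,1\}$ and $w_0=1$. Let $K$ consist of $\varepsilon$, the words $x_t=(1,t_1)\cdots(r,t_r)$, and their fully primed versions $y_t$. Let $P_i$ count $(i,1)$ and $Q_i$ count $(i,0)'$.

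In both cases, define $R_s$ as follows. Put $\mathscr W$ at level 0. At the chosen level put $M_0$, and then, for $i=1,\dots,r$, put $P_i$ if $s_i=0$ and $Q_i$ if $s_i=1$. Put the other constraints at level $f$.

Among the forms that satisfy $\mathscr W$, the only possible defeat is that of $x_t$ by $y_t$. It is decided at the first bit where $s$ and $t$ differ, and it occurs iff $t>s$. So the languages $L(R_s)$ form a chain of length $2^r$.

### 6.3 Unsolvability

Consider deterministic two-counter machines that start from zero and have two halting states $H_1,H_2$. Such machines simulate Turing machines (Minsky 1967). Hence no algorithm can name, for every machine, one of $H_1,H_2$ in which it does not halt.

**Lemma 6** *Suppose that from each machine we can compute markedness constraints and a regular language $B$ of the resulting typology. Suppose also that from any ranking $R$ with $L(R)=B$ we can compute a state $H_i$ in which the machine does not halt. Then, on these typologies, the restrictiveness problem is unsolvable and no error-driven ranking learner always succeeds.* ■

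*Proof.* It suffices to show that either kind of algorithm would compute a ranking with language $B$.

Using lemma 2, find for each ranking $R$ with $B\not\subseteq L(R)$ a form in $B\setminus L(R)$. Let $D$ collect these forms. Every language that contains $D$ contains $B$, so every solution for $D$ generates $B$.

Next, run a successful error-driven ranking learner on a computable text for $B$, until all its rankings accept $B$. This eventually happens, and lemma 2 detects it. The learner then never changes again, so its rankings generate $B$. □

Represent a machine by a graph whose edges are labeled $\mathrm{inc}_q$, $\mathrm{dec}_q$, or $\mathrm{test}_q$, for three integer counters $q$. A zero branch is a single test. A branch that decrements a positive counter $q$ is
$$\mathrm{dec}_q\,(\mathrm{dec}_q\,\mathrm{inc}_3)^*\,\mathrm{test}_q\,(\mathrm{dec}_3\,\mathrm{inc}_q)^*\,\mathrm{test}_3 .$$

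A *path* is a sequence of edges from the initial state to $H_1$ or $H_2$. It is *valid* if each test finds its counter at zero. There is a valid path to $H_i$ iff the machine halts in $H_i$.

The edges are the *plain* letters, with weights $(w_1,w_2)=(1,1)$. Above each edge $t$ lie pairwise incomparable *annotated* letters $t^{q,\sigma}$ (for $\sigma=\pm1$), $t^0$, and $t^\star$. A path has two kinds of *annotation*.

(6) a. An *audit* chooses a sign $\sigma$ and an occurrence of a test, of counter $q$ say. It uses the letters $t^{q,\sigma}$ up to and including that test, and the letters $t^0$ afterwards. Both weights of $t^{q,\sigma}$ are $1+\sigma e$, where $e\in\{-1,0,1\}$ is the effect of $t$ on counter $q$. Both weights of $t^0$ are 1.

  b. The *verdict* uses the letters $t^\star$ throughout. Their weights are $(0,2)$ if $t$ enters $H_1$, $(2,0)$ if $t$ enters $H_2$, and $(1,1)$ otherwise.

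Let $\Delta$ be the change in $(w_1,w_2)$ caused by an annotation. An invalid path has an audit with $\Delta=(-n,-n)$ for some $n>0$. Every audit of a valid path has $\Delta=(0,0)$. The verdict has $\Delta=(-1,1)$ for $H_1$ and $\Delta=(1,-1)$ for $H_2$.

Give all these letters $w_0=3$. Add letters $\alpha_1<\alpha_2<\alpha_3$ and an isolated letter $\alpha_4$, with the weights (7).

(7)

| | $\alpha_1$ | $\alpha_2$ | $\alpha_3$ | $\alpha_4$ |
|---|---|---|---|---|
| $(w_0,w_1,w_2)$ | $(2,0,0)$ | $(1,1,1)$ | $(2,0,0)$ | $(1,0,0)$ |

Let $K$ consist of $\varepsilon$, the four one-letter words $\alpha_i$, the paths, and their annotations. This set is defined by adjacent pairs. Let $B$ be $K$ without $\alpha_1$ and without the plain paths. Apply lemma 5 at the *first* wild level $j$.

Let $R_{12}$ have $\mathscr W$ at level 0 and $M_0\gg M_1\gg M_2$ at level $j$. Let $R_{21}$ swap $M_1$ and $M_2$. Under either ranking, forms outside $K$ are illicit. A member of $K$ can only be beaten by a member of $K$ that lies above it letter by letter, because longer members have greater $w_0$.

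It follows that $L(R_{12})$ is $B$ together with the valid path to $H_2$, if there is one. Likewise, $L(R_{21})$ is $B$ together with the valid path to $H_1$, if there is one. At least one of these languages is $B$.

Now let $R$ be any ranking with $L(R)=B$.

*Step 1: $M_0$ has level at least $j$.* The form $\alpha_3$ is licit and violates only $M_0$. If $M_0$ were at an erasing level, $\varepsilon$ would beat it. If $M_0$ were at any other level before $j$, then $\alpha_4$ would beat it, by lemma 5(5).

*Step 2: $\alpha_2\to_i\alpha_3$ at the level $i$ of $M_0$.* The illicit form $\alpha_1$ violates only $M_0$, so it is beaten through $M_0$ by some $y\in B$ with $w_0(y)\le1$. By lemma 5(3), $y$ is not empty, so it is a single letter. Apply lemma 5(4).

*Step 3: $M_0$ outranks $M_1$ and $M_2$.* Otherwise, by step 2, $\alpha_3$ would beat the licit form $\alpha_2$.

Suppose that $M_1\gg M_2$ in $R$. A valid path to $H_2$ would be beaten under $R$ by a member of $B$. By steps 1 and 3, the same form would beat it under $R_{12}$, where it is licit. So the machine does not halt in $H_2$. Symmetrically, if $M_2\gg M_1$, it does not halt in $H_1$. Lemma 6 completes the proof of theorem 1.

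For the last sentence of the corollary, take the level below MAX and one IDENT, with all other faithfulness constraints lower. Use (5b) with $a=\varepsilon$ and with segments $b,c$ that this IDENT distinguishes. Under *any* faithfulness order, a level restricted to $\{b,c\}^*$ is erasing, or relates all forms of equal length, or is the subsequence relation, or is the identity. Step 1 excludes the first two possibilities for $M_0$, since $\alpha_3$ and $\alpha_4$ have equal length. The rest of the argument is unchanged.

## 7. Proof of theorem 2

Here levels 0 and 1 are total, level 2 is the subsequence relation $\sqsubseteq$, and level 3 is the identity. The learner now has many constraints besides those I intend it to use. I build $B$ so that these cannot help it.

**The words.** Keep the edges, the annotations (6), and the weights $w_1,w_2$. Add two plain letters, $o$ and $!$. Add an annotated letter $o'$ above $o$, and an annotated letter $\gamma^\dagger$ above every plain letter $\gamma$. All the new letters have weights $(1,1)$.

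Any nonempty string of plain letters is a *plain word*. The *annotated words* have the shape (8a), where each $\pi'$ is an annotation of a path. A plain word is *loaded* if it has the shape (8b), where each $\pi$ is a path.

(8) a. $(o'^+\pi')^*\;o'^+\;!^\dagger\;(\text{daggered letters})^*$

  b. $(o^+\pi)^+\;o^+\;!\;(\text{plain letters})^*$

**The code.** The *cell* of value $v$ is $(bc)^vc^{10-v}$. Each letter receives the following list of values:

- first, the value 6;
- then one value for each letter of the alphabet, equal to 3 at the letter itself and at the plain letter below it (if any), and 0 elsewhere;
- then six more values. For a plain letter these are $1,2,0,0,0,0$. For an annotated letter they are $3,3$, followed by $w_1$ ones, $w_2$ twos, and then zeros.

The *block* of a letter consists of the cells of these values, each followed by a *flag cell*. Flag cells have value 4 in plain letters and 5 in annotated letters. Again I identify words with their codes.

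All blocks have equally many $c$'s. For words with equally many blocks, $\sqsubseteq$ holds iff the letters are pointwise $\le$.

Put $\Phi_v=cc(bc)^vc$. The constraints $M_1=*\Phi_1$ and $M_2=*\Phi_2$ count $w_1$ and $w_2$. The *flag* $\Phi_4$ occurs only in plain words, and the flag $\Phi_5$ only in annotated words.

Let $K$ consist of $\varepsilon$, the plain words, the annotated words, $(bc)^+$, and $(ccbb)^+$. Let $B$ be $K$ without the loaded words. It is regular.

Each of the four infinite families is defined by finitely many banned strings. For the coded families, this follows as in lemma 5, with $(bc)^6$ marking the start of a block. Words from different families share no substring as long as a block. So we can compute $k\ge14$ such that $K$ is exactly the set of forms that violate no constraint of $\mathrm{CON}_k$ left unviolated by all of $K$.

**$B$ belongs to the typology.** Put those unviolated constraints at level 0. Put $*c\gg*(bc)^7\gg M_1\gg M_2$ at level 2, and the rest at level 3.

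A member of $K$ can then be beaten only by a supersequence in $K$ with equally many $c$'s. The periodic words have none but themselves. For a coded word, these supersequences are the words above it and one word of $(bc)^+$, which $*(bc)^7$ excludes.

So all of $B$ is licit, and a loaded word is illicit iff it has an annotation with lexicographically negative $\Delta$. The language is therefore $B$ unless the machine halts in $H_2$. With $M_1$ and $M_2$ swapped, it is $B$ unless the machine halts in $H_1$.

**Naming a state.** Call $*s$ *flag-free* if $s$ contains neither $\Phi_4$ nor $\Phi_5$. In an annotated word, an occurrence of such an $s$ cannot cover a flag. Assign each occurrence to the stretch between consecutive flags in which it begins. The number of occurrences is then a constant plus a sum of terms $\psi_s(v)$, one for each non-flag cell, where $v$ is the value of the cell and $\psi_s$ is computable.

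Put $\kappa_s=\psi_s(2)-\psi_s(1)$ for flag-free constraints, and $\kappa_s=0$ for the others.

Let $L(R)=B$. Index all vectors by the level-2 markedness constraints of $R$, in ranked order, and compare them lexicographically. Name $H_1$ if $\kappa\ge0$, and $H_2$ otherwise. Suppose, for a contradiction, that a valid path $\pi$ ends in the named state.

For $N\ge0$, consider the words (9).

(9) $X_N=o^k\,!\,o^k(\pi o^k)^N$ and $W_N=o^k\pi X_N$

The word $X_N$ belongs to $B$ and has a unique annotation $X'_N$. The word $W_N$ is loaded, so it is beaten by some $Y\in B$.

The padding $o^k$ ensures that $W_N$ and $X_{N+1}$ have the same violations of every constraint in $\mathrm{CON}_k$. No member of $B$ violates a constraint at level 0 or 1, so neither does $W_N$. Hence $Y$ beats $W_N$ at level 2, and $W_N\sqsubseteq Y$.

*Step 1: $Y$ is an annotation of $W_N$.* Let $C$ be the highest constraint violated in $B$. It has level 2, and $C(Y)\le C(W_N)$. Also, $C(x)\le C(x')$ whenever $x\sqsubseteq x'$ both lie in $B$.

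Every form is a subsequence of $(bc)^n$ and of $(ccbb)^n$ for large $n$, so both of these violate $C$. Their common substrings show that $C$ is one of $*b$, $*c$, $*bc$, $*cb$.

Let $p$ be the number of $b$'s in $W_N$. Then $W_N$ has $p$ occurrences of $bc$ and $p-1$ of $cb$. All three counts are larger in $Y$:

- If $Y$ is coded, it has more than $p$ copies of $b$, because plain blocks have equally many and annotated blocks have more.
- If $Y=(bc)^n$, then $n>p$, because $W_N$ has more $c$'s than $b$'s.
- If $Y=(ccbb)^n$, then $n\ge p+2$. Each $b$ of $W_N$ needs its own period, and the final $c$'s need at least two more.

So $C=*c$, and $Y$ has exactly as many $c$'s as $W_N$. Since $W_N$ begins with $b$, this excludes $(ccbb)^n$. If $(bc)^n$ beat $W_N$, it would also beat the licit form $X_{N+1}$. Therefore $Y=o'^k\pi'X'_N$ for some annotation $\pi'$ of $\pi$.

*Step 2: the difference vectors.* Let $V(x)$ be the vector of violations of $x$. Because of the padding, there are vectors $d,\rho,\delta$ independent of $N$, with only $\delta$ depending on $\pi'$, such that

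(10) $V(X'_N)-V(X_N)=d+N\rho$ and $V(Y)-V(W_N)=d+N\rho+\delta$.

The first vector is lexicographically nonnegative for every $N$, since $X_N$ is licit. The entries of $\delta$ are as follows.

- If $s$ contains $\Phi_5$, it does not occur in plain words. It occurs in $Y$ at least as often as in $X'_N$. So $\delta_s\ge0$.
- If $s$ contains $\Phi_4$, it does not occur in annotated words, and $V(W_N)=V(X_{N+1})$. So $\delta_s=\rho_s$.
- If $s$ is flag-free, compare $Y$ with $X'_{N+1}$. They have equally many blocks, and the numbers of cells of each value in an annotated block depend only on $(w_1,w_2)$. Since $\pi$ is valid, $\delta_s=\rho_s$ for an audit. For the verdict, $\delta_s=\rho_s+\kappa_s$ if $\pi$ ends in $H_1$, and $\delta_s=\rho_s-\kappa_s$ if it ends in $H_2$.

*Step 3: the contradiction.* Let $T$ be the highest constraint with $\rho_T\ne0$. Restrict attention to the constraints above $T$, or to all constraints if there is no such $T$.

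On these constraints, $d$ is lexicographically nonnegative. So is $\delta$: entry by entry, it is at least $0$, or at least whichever of $\pm\kappa$ is lexicographically nonnegative, by the choice of the named state. Hence $d+\delta$ is lexicographically nonnegative there, and it vanishes only if $d$ does.

If $d$ vanishes there and $T$ exists, the first vector in (10) forces $\rho_T>0$. For large $N$, the second vector is then positive at $T$, for each of the finitely many annotations $\pi'$.

In every case, no annotation beats $W_N$ when $N$ is large. This contradicts step 1. So the machine does not halt in the named state, and lemma 6 proves theorem 2.

## 8. Conclusions

Knowing the relative ranking of the faithfulness constraints makes error-driven learning efficient, for all markedness constraints of the kind considered here, exactly when every level is tame. There is thus a second source of difficulty besides the one identified by Prince and Tesar and by Hayes, namely repairs that cannot be undone at the same level. Ordinary epenthesis is such a repair. Deletion is one too, but it is harmless here, because total deletion is always a candidate and violates no markedness constraint.

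At a wild level, the obstacle is not a poor choice of update rule. Section 2 shows that a learner can succeed by revising without errors, or by accepting an intersection of languages. It cannot always succeed if it must both wait for errors and settle on a correct ranking. By theorem 2, this remains true for the complete family of substring constraints over two segments.

These results have limits. They concern exact learning from arbitrary texts, and say nothing about learners that exploit the frequencies of forms. The unsolvability proofs use very long forms and unboundedly long banned strings. For any one finite constraint set, a finite table solves the restrictiveness problem, and only efficiency is at stake. A general guarantee for the error-driven ranking model in the presence of epenthesis will therefore have to restrict the markedness constraints further, restrict the targets or the data, or weaken the criterion of success.
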